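# Running an active set strategy on time-frequency atoms in near-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

An active set is supposed to make the iterations of a Lasso solver cheap. With time-frequency dictionaries this is not clear: fast transforms hardly benefit from a restriction to $s$ atoms, and an accurate product with their Gram matrix is conditionally quadratic in $s$. We show that the inner iterations can nevertheless be run in time $s$, up to logarithmic factors, without losing the acceleration of FISTA. The atoms may have arbitrary positions, durations and frequencies, and no incoherence is assumed. The proof combines a random chirp sketch, applied quickly by means of Euclid's algorithm, with a stability property of FISTA under recursively sketched gradients. The resulting active set algorithm converges to the exact solution set.

## 1 Introduction

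Sparse models of audio and brain signals often mix atoms of very different durations, from spikes to long sinusoids. The coefficients are commonly obtained from the Lasso [1]:

$$\min_{x\in\mathbb R^N}\ \mathcal F(x)=\tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1, \tag{1}$$

where $y\in\mathbb R^M$, $\Phi\in\mathbb R^{M\times N}$ and $\lambda>0$.

Building on Roth and Fischer [2], Kowalski, Weiss, Gramfort and Anthoine [3] solve (1) by running ISTA or FISTA [4] on a small active set, which they update from time to time. Their conclusion points to an obstacle: for time-frequency atoms, it is unclear how to multiply by only a few columns of $\Phi$. With $s$ active atoms, one can use the whole fast transform, at a cost of about $M$, or the Gram matrix, at a cost of $s^2$. As soon as $s\ge\sqrt M$, neither is cheaper than an iteration on the full problem.

Some savings are known. Classical FFT pruning gains a logarithmic factor [5]. Truncating the Gram matrix works well when the windows have comparable lengths [6], but its cost per atom grows with the ratio of the lengths. For the Walsh–Hadamard matrix, sparse products can be evaluated in about $sM^{0.45}$ operations [7].

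There is also a barrier. Under the Orthogonal Vectors hypothesis, $s$ prescribed Fourier coefficients of an $s$-sparse signal cannot be computed to precision $\eta$ in time $s^{2-\delta}\operatorname{polylog}(M/\eta)$, for any $\delta>0$ [8]. This task is a Gram product for spikes and sinusoids.

We therefore ask about the iteration rather than the product. *Can an inner iteration take near-linear time in $s$, for every active set, without requiring more iterations than FISTA?*

### 1.1 Contributions and organization of the paper

The answer is yes, up to logarithmic factors. Section 2 contains three results.

- Theorem 1 gives a randomized Gram product in near-linear time. Its error is equivalent to a small centered perturbation of the *synthesized signal*, however ill-conditioned the active atoms are.
- Theorem 2 shows that FISTA tolerates this error at a constant relative level, whatever the number of iterations.
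- Theorem 3 proves the convergence of the resulting active set algorithm.

Section 3 compares the costs.

Several ingredients come from earlier work.

- Sampling on a random arithmetic progression comes from sparse Fourier algorithms [9]. These give rough products for spikes and sinusoids, but with an error relative to the coefficients, which would not suffice for our analysis.
- Chirp modulation is used in compressed sensing [10], and the variance computation follows the pattern of [11].
- Splitting quadratic exponential sums along continued fractions goes back to Hardy and Littlewood. Lemma 2 is a variant of Ostrowski's numeration.
- Exact gradients are combined with sketched Hessians in [12, 13]. There the sketched matrix is stored, so an inner iteration would cost $s^2$ for a sketch with $s$ rows.
- The recursive gradient estimate is that of SARAH [14]. Acceleration under multiplicative noise is studied in [15] for least squares without a nonsmooth term.

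To our knowledge, the fast application of one sketch to atoms of all scales is new, as is the resulting complexity for the Lasso.

### 1.2 Notations

As in [3], $\|\Phi\|=1$, the columns of $\Phi$ are $\varphi_k$, and $\mathcal T_\lambda$ is soft-thresholding. Signals are indexed by $n\in\{0,\dots,M-1\}$, with $M\ge2$. We write $e(x)=\exp(2\pi\mathrm ix)$.

- $\mathcal A$ is an active set and $s=|\mathcal A|$. We write $\Psi=\Phi_{\mathcal A}$, and $\mathcal F_{\mathcal A}$ for the restriction of $\mathcal F$.
- A *tone* is a signal $c\,\mathbf 1_{[n_1,n_2)}(n)\,e(\xi n)$, with integers $0\le n_1<n_2\le M$, a real $\xi$, and a complex $c$ with $|c|\le M$.
- $\mathcal C_\Phi\ge M+N$ bounds the cost of applying $\Phi$ or $\Phi^*$.

Our only structural assumption is that **each atom is given as a sum of at most $\rho$ tones**. This holds with constant $\rho$ for spikes, Fourier, cosine and Haar atoms. It also holds for MDCT and real Gabor atoms with rectangular, sine, Hann, Hamming or Blackman windows, in any mixture of scales.

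Arithmetic operations, elementary functions, rounding and uniform random draws have unit cost. The symbol $\tilde O$ hides logarithmic factors.

## 2 Sketched AS-FISTA

### 2.1 A fast product on the active atoms

Fix a prime $P$ with $M<P\le2M$, and an integer $B\ge1$. Draw $\gamma\in\{1,\dots,P-1\}$ and $\omega,\tau\in[0,1)$ uniformly and independently. Define the chirp $\chi(n)=e(\gamma n^2/P)$ and the sketch

$$(\Pi f)_l=\frac1{\sqrt B}\sum_n f(n)\,\chi(n)\,e\big(n(\omega+l\tau)\big),\qquad 0\le l<B .$$

**Lemma 1.** *For all $f,h\in\mathbb C^M$, the variable $Z=\langle\Pi f,\Pi h\rangle-\langle f,h\rangle$ satisfies $\mathbb EZ=0$ and $\mathbb E|Z|^2\le\frac2B\|f\|^2\|h\|^2$.*

*Proof.* With $K(x)=\frac1B\sum_{l<B}e(lx)$, we have

$$Z=\sum_{n\ne m}f(n)\overline{h(m)}\,K\big((n-m)\tau\big)\,e\Big(\frac{\gamma(n^2-m^2)}P+(n-m)\omega\Big).$$

Averaging over $\omega$ gives $\mathbb EZ=0$.

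The last factor is a character of $(\gamma,\omega)\in\mathbb Z_P\times\mathbb R/\mathbb Z$. It determines $n-m$, which is invertible modulo $P$. It then determines $n+m$ modulo $P$, and hence the pair $(n,m)$. These characters are thus orthonormal.

Moreover $\mathbb E|K((n-m)\tau)|^2=1/B$. If $\gamma$ were uniform on $\mathbb Z_P$, we would get $\mathbb E|Z|^2\le\|f\|^2\|h\|^2/B$. Excluding $\gamma=0$ costs a factor of at most $P/(P-1)\le2$. ∎

We must now apply $\Pi\Psi$ without synthesizing a signal of length $M$. Let $r_0\in\{1,\dots,P-1\}$ be congruent to $2\gamma$ modulo $P$. For a given frequency $\xi$, let $\nu(T)$ be the fractional part of $\xi+r_0T/P$. For all integers $T$ and $m$,

$$\chi(T+m)\,e(\xi(T+m))=\chi(T)\,e(\xi T)\cdot\chi(m)\,e(\nu(T)m). \tag{2}$$

Near a time $T$ where $\nu(T)$ is small, a chirped tone is therefore a slowly modulated translate of $\chi$. We cut every tone at such times, using few distinct lengths.

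Run Euclid's algorithm from $r_{-1}=P$ and $r_0$, with $q_{-1}=0$ and $q_0=1$:

$$\kappa_i=\lfloor r_{i-1}/r_i\rfloor,\qquad r_{i+1}=r_{i-1}-\kappa_ir_i,\qquad q_{i+1}=q_{i-1}+\kappa_iq_i .$$

It stops at an index $I=O(\log P)$ with $r_I=0$ and $r_{I-1}=1$. By induction,

$$r_0q_i\equiv(-1)^ir_i\pmod P,\qquad q_ir_{i-1}+q_{i-1}r_i=P. \tag{3}$$

In particular $q_I=P$. Put $\Sigma=\sum_{i<I}\kappa_i$. A *block of level $i$* for $\xi$ is an integer interval $[T,T+q_i)$ such that $\nu(T)q_i<1$.

**Lemma 2.** *For every $\xi$ and all $0\le n_1<n_2\le M$, the function $\mathbf 1_{[n_1,n_2)}$ on $\mathbb Z$ is a signed sum of at most $2\Sigma+4$ indicators of blocks. They can be found in $O(\Sigma)$ operations. Moreover $\Sigma<2P$ and $\mathbb E\Sigma\le3(1+\ln P)^2$.*

*Proof.* Let $\mu=P\nu$. By (3), if $\mu(T)\ge r_i$, the move $T\mapsto T-(-1)^iq_i$ decreases $\mu$ by exactly $r_i$.

Start from any integer. For $i=0,\dots,I-1$ in turn, repeat this move until $\mu<r_i$. Throughout stage $i$ we have $\mu<r_{i-1}\le P/q_i$. The stage thus has at most $\kappa_i$ moves, and each of them spans a block of level $i$. The total distance travelled is at most

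$$\sum_{i<I}\kappa_iq_i=q_I+q_{I-1}-1<2P,$$

which also gives $\Sigma<2P$.

Let $T_1$ and $T_2$ be the points reached from $n_1$ and $n_2$. Both satisfy $\mu<1$. The difference $\mu(T_1)-\mu(T_2)$ is an integer congruent to $r_0(T_1-T_2)$ modulo $P$. It must vanish, so $P$ divides $T_1-T_2$. Since $|T_1-T_2|<5P$ and $\mu$ is $P$-periodic, at most four blocks of level $I$ join $T_1$ to $T_2$.

We obtain a path from $n_1$ to $n_2$. Summing $\mathbf 1_{[T,\infty)}-\mathbf 1_{[T',\infty)}$ over its steps $T\to T'$ gives the decomposition.

The estimate of $\mathbb E\Sigma$ is classical [16]; here is a short argument. For $0\le i<I$, the pairs $(q_i,r_i)$ are distinct elements of $\{1,\dots,P-1\}^2$, and $\kappa_i\le P/(q_ir_i)$ by (3). A given pair $(q,r)$ can occur only if $r_0q\equiv\pm r$, which has probability at most $2/(P-1)$. Hence

$$\mathbb E\Sigma\le\frac{2P}{P-1}\sum_{q,r=1}^{P-1}\frac1{qr}\le3(1+\ln P)^2 .\qquad∎$$

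We use two published algorithms, each with a precision $0<\delta<1/3$.

- **Nonuniform FFT** [17]. For real numbers $\tau_1,\dots,\tau_n$, the $B\times n$ matrix $(e(l\tau_k))_{l,k}$ and its adjoint can be applied to a vector $v$ in $(B+n)\log^{O(1)}(B/\delta)$ operations. The error is at most $\delta\|v\|_1$ per entry.
- **Truncated theta sums** [18, Theorem 1.1]. For real $a,b$ and integers $q\ge1$, $p\ge0$, the sum $\sum_{m=0}^q(m/q)^pe(am+bm^2)$ can be computed within $\delta$. The number of operations is polynomial in $p+1$ and $\log(q/\delta)$.

**Theorem 1.** *Let $\theta,\eta\in(0,1)$ and $L=\log(2Ms\rho/(\theta\eta))$. There is a randomized procedure which, given any $s$ atoms and $d\in\mathbb R^s$, returns a vector*

$$\mathcal G(d)=\Psi^*(\Psi d+\zeta)+b,$$

*where*

$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le\theta\|\Psi d\|^2,\qquad\|b\|\le\eta\|d\| . \tag{4}$$

*Its expected cost is $(\rho+\theta^{-1})\,s\,L^{O(1)}$, with no preprocessing other than the choice of $P$. Moreover, $\|\mathcal G(d)\|\le(M+1)\|d\|$ always holds.*

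*Proof.* Take $B=\lceil2s/\theta\rceil$. The procedure approximates $\operatorname{Re}\big((\Pi\Psi)^*\Pi\Psi d\big)$, and $b$ denotes the approximation error. The last claim will then follow from $\|\Pi\|^2\le\|\Pi\|_F^2=M$.

Let $f=\Psi d$, let $(h_i)$ be a real orthonormal basis of the range of $\Psi$, and set

$$\zeta=\sum_i\operatorname{Re}\big(\langle\Pi f,\Pi h_i\rangle-\langle f,h_i\rangle\big)\,h_i .$$

Then $\operatorname{Re}\big((\Pi\Psi)^*\Pi f\big)=\Psi^*(f+\zeta)$. The basis has at most $s$ elements, so Lemma 1 gives the first two properties in (4).

It remains to apply $\Pi\Psi$ and its adjoint. Decompose each tone of each active atom by Lemma 2. Consider a block $[T,T+q_i)$ of a tone with parameters $c$ and $\xi$. By (2) and the Taylor series of $e(\nu(T)m)$, its contribution to the entry $l$ of the sketch is

$$\frac1{\sqrt B}\sum_{p\ge0}\Theta_{ip}(l)\;e(lT\tau)\;\Big[\pm c\,\chi(T)\,e\big((\xi+\omega)T\big)\frac{(2\pi\mathrm i\,\nu(T)q_i)^p}{p!}\Big], \tag{5}$$

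where

$$\Theta_{ip}(l)=\sum_{m=0}^{q_i-1}(m/q_i)^p\,\chi(m)\,e\big(m(\omega+l\tau)\big).$$

The factor $\Theta_{ip}(l)$ does not depend on the atom, and the bracket does not depend on $l$. Therefore

$$\Pi\Psi=\frac1{\sqrt B}\sum_{i=0}^I\sum_{p\ge0}D_{ip}\,E_i\,C_{ip}. \tag{6}$$

Here $D_{ip}$ is diagonal, with entries $\Theta_{ip}(l)$. The matrix $E_i$ has one column $(e(lT\tau))_l$ for each block of level $i$, counted with multiplicity. The matrix $C_{ip}$ has one row for each such block. That row contains only the bracket in (5), in the column of the block's atom.

The entries of these three matrices are bounded by $P$, $1$ and $M(2\pi)^p/p!$ respectively. Their dimensions are at most $\exp(O(L))$, since $\Sigma<2P$.

We truncate (6) at $p=O(L)$, compute $D_{ip}$ by [18], and apply $E_i$ or $E_i^*$ by [17], with precision $\delta=\exp(-O(L))$. For any prescribed constant $C$, suitable constants in these choices apply $\Pi\Psi$ or its adjoint to a vector $v$ with error at most $\exp(-CL)\|v\|$. Taking $C$ large enough gives $\|b\|\le\eta\|d\|$.

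There are $O(L^2)$ retained pairs $(i,p)$ and at most $\rho s(2\Sigma+4)$ blocks. The cost is thus $(B+\rho s\Sigma)L^{O(1)}$, and Lemma 2 bounds its expectation. ∎

### 2.2 The inner iterations

Algorithm 1 is FISTA with step $1/2$, except that the gradient is updated by sketching the increments. Each call to $\mathcal G$ uses fresh randomness.

> **Algorithm 1: Sketched FISTA on $\mathcal A$.**
>
> Input: $u_0\in\mathbb R^s$, the exact gradient $g_0=\Psi^*(\Psi u_0-y)$, an integer $J\ge1$, and $\theta\in(0,1/8]$.
>
> Set $\eta=\theta/J^2$, $w_0=u_0$ and $\alpha_0=1$. For $j=0,\dots,J-1$:
>
> 1. $u_{j+1}=\mathcal T_{\lambda/2}(w_j-g_j/2)$.
> 2. $\alpha_{j+1}=\frac12\big(1+\sqrt{1+4\alpha_j^2}\big)$ and $w_{j+1}=u_{j+1}+\frac{\alpha_j-1}{\alpha_{j+1}}(u_{j+1}-u_j)$.
> 3. $g_{j+1}=g_j+\mathcal G(w_{j+1}-w_j)$.

By (4), the sketching errors amount to letting the data $y$ perform a random walk. We show that the energy dissipated by FISTA bounds the total variance of this walk, independently of $J$.

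**Theorem 2.** *Let $u^\star$ minimize $\mathcal F_{\mathcal A}$. Put $R=\|u_0-u^\star\|$ and $\Delta=\mathcal F_{\mathcal A}(u_0)-\mathcal F_{\mathcal A}(u^\star)$. Then*

$$\mathbb E\,\mathcal F_{\mathcal A}(u_J)-\mathcal F_{\mathcal A}(u^\star)\le\frac{9R^2}{J^2}+62\,\theta\,\Delta .$$

*Proof.* Let $\epsilon_j$ and $b_j$ be the sums of the errors $\zeta$ and $b$ of the first $j$ calls, so that

$$g_j=\Psi^*(\Psi w_j-y+\epsilon_j)+b_j .$$

The sequence $(\epsilon_j)$ is a martingale, and all the variables below are bounded.

Let $u_{-1}=u_0$ and $\ell=\sum_{j=1}^J\|u_j-u_{j-1}\|$. Since $\|w_j-u_j\|\le\|u_j-u_{j-1}\|$, the path $(w_j)$ has length at most $3\ell$. Hence $\|b_j\|\le3\eta\ell$.

*Perturbed objectives.* Define

$$F(u)=\mathcal F_{\mathcal A}(u)-\mathcal F_{\mathcal A}(u^\star),\qquad F_j(u)=F(u)+\langle\epsilon_j,\Psi(u-u^\star)\rangle .$$

The optimality of $u^\star$ gives $F(u)\ge\frac12\|\Psi(u-u^\star)\|^2$. By Young's inequality,

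$$F_j(u)\ge\tfrac12F(u)-\|\epsilon_j\|^2. \tag{7}$$

Put $\phi_j=\mathbb EF_j(u_j)$, so that $\phi_0=\Delta$. For $j\ge1$, the point $u_j$ depends only on the first $j-1$ calls. Therefore we also have $\phi_j=\mathbb EF_{j-1}(u_j)$.

The point $u_{j+1}$ minimizes the 2-strongly convex function $\langle g_j,u\rangle+\|u-w_j\|^2+\lambda\|u\|_1$. Expand the quadratic part of $F_j$ at $w_j$ and use $\|\Psi\|\le1$. For every $v$ this gives

$$\begin{aligned}F_j(u_{j+1})+\|v-u_{j+1}\|^2&+\tfrac12\|\Psi(u_{j+1}-w_j)\|^2+\tfrac12\|\Psi(v-w_j)\|^2\\&\le F_j(v)+\|v-w_j\|^2+\langle b_j,v-u_{j+1}\rangle .\end{aligned} \tag{8}$$

*Total variance.* For $1\le n\le J$, let

$$Q_n=\mathbb E\sum_{j<n}\Big(\|\Psi(u_{j+1}-w_j)\|^2+\|\Psi(w_j-u_j)\|^2\Big).$$

Take $v=u_j$ in (8), take expectations and sum over $j<n$:

$$\phi_n+\mathbb E\|u_n-u_{n-1}\|^2+\tfrac12Q_n\le\Delta+3\eta\,\mathbb E\ell^2 .$$

By (4) and the orthogonality of martingale increments,

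$$\mathbb E\|\epsilon_{n-1}\|^2\le\theta\sum_{j\le n-2}\mathbb E\|\Psi(w_{j+1}-w_j)\|^2\le2\theta Q_n .$$

Then (7) gives $\phi_n\ge-2\theta Q_n\ge-Q_n/4$, and so

$$\mathbb E\|u_n-u_{n-1}\|^2+\tfrac14Q_n\le\Delta+3\eta\,\mathbb E\ell^2. \tag{9}$$

By Cauchy–Schwarz, $\mathbb E\ell^2\le J^2(\Delta+3\eta\,\mathbb E\ell^2)$. Since $3\eta J^2\le1/2$, we get $\mathbb E\ell^2\le2J^2\Delta$. Substituting into (9) gives $Q_J\le8\Delta$, hence

$$\mathbb E\|\epsilon_{J-1}\|^2\le16\,\theta\Delta. \tag{10}$$

*Acceleration.* We now follow [4]. Take $v=(1-1/\alpha_j)u_j+u^\star/\alpha_j$ in (8), and put $\bar w_j=\alpha_jw_j-(\alpha_j-1)u_j$. Then $\bar w_0=u_0$ and

$$\alpha_j(v-w_j)=u^\star-\bar w_j,\qquad\alpha_j(v-u_{j+1})=u^\star-\bar w_{j+1}.$$

Convexity and $F_j(u^\star)=0$ give $F_j(v)\le(1-1/\alpha_j)F_j(u_j)$. With $\alpha_{-1}=0$, we have $\alpha_j^2-\alpha_j=\alpha_{j-1}^2$. Multiplying (8) by $\alpha_j^2$ therefore yields

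$$\alpha_j^2\phi_{j+1}+\mathbb E\|u^\star-\bar w_{j+1}\|^2\le\alpha_{j-1}^2\phi_j+\mathbb E\|u^\star-\bar w_j\|^2+3\eta\,\alpha_j^2\,\mathbb E\big[\ell\,\|v-u_{j+1}\|\big].$$

We have $\|v-u_{j+1}\|\le\|u_{j+1}-u_j\|+(R+\ell)/\alpha_j$. Also $(\alpha_j)$ increases and $\sum_{j<J}\alpha_j=\alpha_{J-1}^2\ge J^2/4$. Summing over $j<J$, we obtain

$$\phi_J\le\frac{4R^2}{J^2}+3\eta\,\mathbb E\big[\ell(2\ell+R)\big]\le\Big(4+\frac3{16}\Big)\frac{R^2}{J^2}+15\,\theta\Delta,$$

where we used $\ell(2\ell+R)\le\frac52\ell^2+\frac12R^2$.

Finally, (7) gives $\mathbb EF(u_J)\le2\phi_J+2\,\mathbb E\|\epsilon_{J-1}\|^2$, and (10) concludes the proof. ∎

From now on $\theta=1/256$. The last term in Theorem 2 is then at most $\Delta/4$, and an inner iteration has expected cost $\tilde O(\rho s)$.

### 2.3 The active set algorithm

Algorithm 2 keeps the selection rule of [3]. That rule already computes the exact gradient needed to start Algorithm 1.

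> **Algorithm 2: Sketched AS-FISTA.**
>
> Set $x^{(0)}=0$. For $t=0,1,\dots$:
>
> 1. Compute $c=\Phi^*(y-\Phi x^{(t)})$. Choose $k_t\in\arg\max_k|c_k|$ and any $a^{(t)}\subseteq\{k:|c_k|>\lambda\}$.
> 2. Set $\mathcal A^{(t)}=\operatorname{supp}(x^{(t)})\cup\{k_t\}\cup a^{(t)}$.
> 3. Run Algorithm 1 on $\mathcal A^{(t)}$, from $u_0=x^{(t)}_{\mathcal A^{(t)}}$ and $g_0=-c_{\mathcal A^{(t)}}$.
> 4. Let $x^{(t+1)}$ be whichever of $u_1$ and $u_J$ has the smaller objective, extended by zeros.

Let $X^*$ be the solution set of (1), and $z^*$ the residual common to all solutions. Put $E=\{k:|\langle\varphi_k,z^*\rangle|=\lambda\}$.

**Theorem 3.** *An outer iteration has expected cost $O(\mathcal C_\Phi)+\tilde O(\rho J|\mathcal A^{(t)}|)$. For every outcome of the random draws, $\operatorname{dist}(x^{(t)},X^*)\to0$.*

*Suppose also that $\lambda<\|\Phi^*y\|_\infty$, that $\Phi_E$ is injective with smallest singular value $\sigma$, and that $J\ge9/\sigma$. Then there is a nonrandom $t_0$ such that, for all $t\ge t_0$, we have $\mathcal A^{(t)}\subseteq E$ and*

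$$\mathbb E\big[\mathcal F(x^{(t+1)})-\min\mathcal F\big]\le\tfrac12\,\mathbb E\big[\mathcal F(x^{(t)})-\min\mathcal F\big].$$

*Proof.* The cost follows from Theorem 1.

Let $d(x)=\mathcal T_{\lambda/2}\big(x+\frac12\Phi^*(y-\Phi x)\big)-x$. This map is continuous and vanishes exactly on $X^*$. At $x^{(t)}$, every $k\notin\mathcal A^{(t)}$ satisfies

$$|d_k|=\tfrac12(|c_k|-\lambda)_+\le\tfrac12(|c_{k_t}|-\lambda)_+\le|d_{k_t}| .$$

This is the Gauss–Southwell property observed in [3]. The first inner step is exact, so (8) with $j=0$ and $v=u_0$ gives

$$\mathcal F(x^{(t+1)})\le\mathcal F(x^{(t)})-\|d(x^{(t)})\|_\infty^2 .$$

For each $\delta>0$, the function $\|d\|_\infty$ is bounded away from zero on the compact set $\{\min\mathcal F+\delta\le\mathcal F\le\mathcal F(0)\}$. The iterates leave this set after a number of steps bounded independently of the draws. By compactness, $\operatorname{dist}(x^{(t)},X^*)\to0$ uniformly over the draws.

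Under the additional assumptions, $X^*=\{x^*\}$ and $E\ne\emptyset$. When $x^{(t)}$ is close enough to $x^*$, its support contains that of $x^*$, and $\{k_t\}\cup a^{(t)}\subseteq E$.

Now use the nonexpansiveness of $\mathcal T_{\lambda/2}$ and the last bound of Theorem 1. By induction on $j\le J$, the vectors $w_j$ and $g_j$ lie within $C\|x^{(t)}-x^*\|$ of the restrictions of $x^*$ and $-\Phi^*z^*$. Here $C$ depends only on $M$ and $J$. All coordinates outside $E$ are therefore thresholded to zero once $x^{(t)}$ is close enough to $x^*$.

Thus $\operatorname{supp}(x^*)\subseteq\mathcal A^{(t)}\subseteq E$ from some nonrandom $t_0$ on. Apply Theorem 2 conditionally on the past, with $u^\star$ the restriction of $x^*$. Since $R^2\le2\Delta/\sigma^2$, the expected gap is at most $(\frac29+\frac14)\Delta\le\Delta/2$. ∎

## 3 Cost on multiscale dictionaries

Theorem 2 also gives non-asymptotic bounds for the subproblem on any fixed active set.

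**Corollary 1.** *Fix $\mathcal A$, a starting point with gap $\Delta_0$, and $0<\varepsilon<\Delta_0$. Let $\bar R$ bound the distance to the minimizers of $\mathcal F_{\mathcal A}$ over the initial sublevel set. An expected gap of at most $\varepsilon$ is reached at expected cost*

$$\tilde O\Big(\big(\mathcal C_\Phi+\rho s\,(1+\bar R/\sqrt\varepsilon)\big)\log(2\Delta_0/\varepsilon)\Big).$$

*If $\Phi_{\mathcal A}$ is injective with smallest singular value $\sigma$, then $\bar R/\sqrt\varepsilon$ can be replaced by $1/\sigma$.*

*Proof.* Restart Algorithm 1 with an exact gradient, each time keeping the better of $u_0$ and $u_J$. By Theorem 2, the expected gaps satisfy $\Delta_{r+1}\le\Delta_r/4+9\bar R^2/J^2$. Hence $\Delta_r\le4^{-r}\Delta_0+12\bar R^2/J^2$, and we take $J=\lceil5\bar R/\sqrt\varepsilon\rceil$. In the injective case, $J=\lceil9/\sigma\rceil$ halves the expected gap at each restart, as in Theorem 3. ∎

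For a union of logarithmically many MDCT or Gabor frames of bounded redundancy, with the windows of Section 1.2, we have $\mathcal C_\Phi=\tilde O(M)$ and $\rho=O(1)$. The guarantees then compare as follows, up to logarithms.

| Inner solver | One iteration | Halving the gap | Case $s=1/\sigma=\sqrt M$ |
|---|---|---|---|
| FISTA, fast transform | $M$ | $M/\sigma$ | $M^{3/2}$ |
| FISTA, stored Gram matrix | $s^2$ | $s^2/\sigma$ | $M^{3/2}$ |
| Algorithm 1 | $s$ | $M+s/\sigma$ | $M$ |

In particular, whenever $s/\sigma\le M$, the subproblem is solved to precision $M^{-O(1)}\Delta_0$ in essentially the time needed to read the signal.

**Remark 1.** The proof of Theorem 2 uses only the convexity of the penalty, so it covers the $\ell_1/\ell_2$ norm of [3] with the corresponding thresholding. An M/EEG atom formed from a lead field column and a time-frequency atom also fits our assumption. Concatenating the channels multiplies $\rho$ by the number of sensors.

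## 4 Conclusion

An active set does make iterations cheap on time-frequency dictionaries, although accurate restricted products are conditionally hard. A product with constant relative accuracy on the synthesized signal is enough, because the exact gradient computed at each active set update resets the accumulated error. Three questions remain.

1. Our bounds are asymptotic. We have not optimized the constants or the powers of the logarithm, and we report no experiments. The signal length at which the method overtakes a tuned FFT is unknown.
2. Theorem 3 gives no useful bound on the identification time $t_0$, which depends on the selection rule.
3. The proof of Theorem 1 relies on atoms being sums of few tones. We do not know whether a similar product exists for arbitrary windows, or for chirped atoms with unrelated rates.
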